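# Spontaneous Stochasticity in Deep Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse mixtures of experts (MoE) are a standard component of large Transformers, yet their behavior at large depth is poorly understood. Diffusion limits of random residual networks are usually derived for Lipschitz blocks, where the limit is a continuous function of the input. Top-$k$ routing is discontinuous, which leaves open whether a deep MoE converges to a function at all. We show that it does not. For randomly initialized MoE Transformers with $L$ layers, residual scale $1/\sqrt L$ and token dimension $d\ge3$, we prove a phase transition at perturbation size $1/L$. Smaller perturbations of the inputs or weights have a vanishing effect. Larger ones, even if they tend to zero, change the output by an amount of order one. Without attention, we compute the limit law throughout the critical window, at every width. We then show that the infinite-depth limit sends each input to a non-atomic probability measure, which does not depend on the perturbation used to observe it. The transition disappears in dimension two, and in every dimension when the sparse gates are continuous.

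## 1. Introduction

Sparse MoE layers send each token to a few experts selected by a router (Shazeer et al., 2017; Fedus et al., 2022). The selection is fragile. Small parameter updates, and even numerical differences between training and inference code, change the selected experts often enough to destabilize training (Zheng et al., 2025; Ma et al., 2025).

Signal propagation in deep networks is commonly studied through infinite-depth limits. With independent weights and residual scale $1/\sqrt L$, the limit is a stochastic differential equation (SDE) (Peluchetti & Favaro, 2020; Hayou, 2023; Marion et al., 2025). In normalized Transformers, the tokens move on a sphere under a common noise (Fedorov et al., 2026; Koubbi et al., 2026; Agazzi et al., 2026). The blocks in these works are locally Lipschitz, so vanishing perturbations have vanishing effects.

For hard routing, two effects compete. A single change of expert moves a token by only $1/\sqrt L$, but it makes later changes more likely. *Do the discontinuities average out as $L\to\infty$, and if not, what is the limit?* We answer this question at Gaussian initialization. Our contributions are as follows.

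- **Diffusion limit with hard routing (Thm. 1).** The tokens of an MoE Transformer converge to a well-posed system of SDEs on the sphere.
- **Phase transition at scale $1/L$ (Thm. 2).** Perturbations much smaller than $1/L$ are harmless, and much larger ones grow to order one. This holds for any fixed number of tokens, uniformly in $d\ge3$ and in the expert width.
- **Exact law in the critical window (Thm. 3).** Without attention, two nearby trajectories coincide until an explicit random depth. They then separate according to a law that does not depend on the perturbation.
- **The limit is a kernel (Thm. 4, Cors. 1–2).** Without attention, no function with Lipschitz constant $o(L)$ approximates the network. A slightly noisy gradient step on the input, of length between $1/L$ and $1$, lowers the loss with probability tending to $1/2$.

**Notations.** We set $m=d-1$, $\alpha=L^{-1/2}$ and $\nu(u)=u/\|u\|$. The projection onto $x^\perp$ is $P_x^\perp$. A sequence indexed by the layer $n$ is viewed as a function of $t=n/L$ by linear interpolation, and $\xrightarrow{d}$ denotes convergence in distribution, locally uniformly in $t$. Constants $C$ may change from line to line. They do not depend on $L$ or $d$.

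## 2. Background and related work

### 2.1 Mixtures of Experts and Hard Routing

Consider $E$ experts of hidden width $w$, and let $1\le k<E$. The router computes logits $\ell=Rx$ and selects the set $S=S(\ell)$ of the $k$ largest. The block returns
$$\frac1{z\sqrt w}\sum_{e\in S}\pi^S_e(\ell)\,V_e\,\varphi(U_ex),\tag{1}$$
where $z$ is a normalizing constant. We take the gates $\pi_e^S$ to be Lipschitz with values in $(0,1]$. This covers a softmax over the selected logits or over all logits. The activation $\varphi$ is Lipschitz and nonzero almost everywhere, as are GELU, SiLU, tanh and leaky ReLU.

Stack $R,U_1,\dots,U_E$ into a matrix $G$, and $V_1,\dots,V_E$ into a matrix $V$. Then (1) takes the form $V\Psi(Gx)$, with $\Psi$ deterministic and discontinuous. A block with binary activations has the same form, with $\Psi(g)=\operatorname{sign}(g)/\sqrt w$.

### 2.2 Related theoretical perspectives

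**Depth limits.** Fedorov et al. (2026) derive a spherical SDE for attention by expanding the normalization to second order. They study two tokens through the boundary behavior of their overlap. We use both techniques. Their overlap equation has smooth coefficients, so coinciding tokens cannot separate. For MoE, Chaintron et al. (2026) informally propose a candidate limit in a different regime, where the layerwise fluctuations average out.

**Discontinuous networks.** Blumenfeld et al. (2019) study quantized activations at infinite width, and Jonasson et al. (2023) study the noise sensitivity of sign networks. Neither treats the residual diffusion regime. In spiking networks, Monteforte & Wolf (2012) observed that linear stability can coexist with sensitivity to perturbations above a small threshold.

**Rough flows.** Particles in a Gaussian velocity field that is only Hölder continuous can separate from a single starting point. This phenomenon, known as *spontaneous stochasticity*, was found by Bernard et al. (1998). Le Jan & Raimond (2002) constructed the corresponding random kernels and classified isotropic examples, including on spheres.

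**Position of our work.** The boundary behavior of our limiting equation is of the kind described by Le Jan and Raimond. That equation has several solutions from coinciding points, however, and it does not say which one a finite network follows. A finite network is also locally Lipschitz around almost every input. Our main task is to determine which solution is selected, and at which scale.

## 3. Deep Random Mixtures of Experts

### 3.1 Blocks with Jumps

Let $g,g'$ be jointly Gaussian standard vectors with cross-covariance $\cos\theta\cdot\mathrm{Id}$. Put
$$\kappa(\theta)=\mathbb E\langle\Psi(g),\Psi(g')\rangle,\qquad \Delta=\|\Psi(g)-\Psi(g')\|,\qquad H=1+\|\Psi(g)\|+\|\Psi(g')\|.$$
The block comes with a discrete *pattern* $S(g)$, such as the selected experts or the vector of signs. We call the event $F=\{S(g)\ne S(g')\}$ a *flip*.

**Assumption 1.** We have $\kappa(0)=1$, and the following conditions hold.

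1. For all $q\ge1$ and $\theta\in[0,\pi]$,
$$\mathbb EH^q\le C_q,\qquad \mathbb E[H^q;F]\le C_q\theta,\qquad \mathbb E[\Delta^q;F^c]\le C_q\theta^q.$$
2. There are $p,c>0$ and $s\ge0$ such that, as $\theta\to0$,
$$\mathbb P(F)\sim p\theta,\qquad \mathbb E[\Delta^2;F]\sim2c\theta,\qquad \mathbb E[\Delta^2;F^c]=(s^2+o(1))\theta^2.$$
3. $\mathbb P(\Delta\le\gamma\mid F)\to0$ as $(\gamma,\theta)\to0$.

The map $\Psi$ may vary with $L$, provided that $\kappa,p,c,s$ do not and that these estimates are uniform.

In particular, $\kappa(\theta)=1-c\theta+o(\theta)$. For Lipschitz blocks, $1-\kappa$ is instead $O(\theta^2)$. The Hermite expansion of $\Psi$ writes $\kappa$ as a power series in $\cos\theta$ with nonnegative, summable coefficients. Hence $\kappa$ is continuous on $[0,\pi]$ and smooth on $(0,\pi)$.

**Lemma 1.** *The block (1) satisfies Assumption 1 uniformly in $w$, with*
$$p=\frac1\pi\binom E2\binom{E-2}{k-1}\,\mathbb E\big[\Phi(\zeta)^{E-k-1}(1-\Phi(\zeta))^{k-1}\big],\qquad\zeta\sim\mathcal N(0,\tfrac12),$$
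*where $\Phi$ is the standard normal distribution function. For fixed $w$, the sign block satisfies it with $p=w/\pi$, $c=2/\pi$ and $s=0$.*

### 3.2 The Network

Fix the number $N$ of tokens. Starting from $\mathbf X_0\in(\mathbb S^{d-1})^N$, each layer applies attention and an expert block, followed by RMS normalization:
$$X^i_{n+1}=\nu\Big(X^i_n+\alpha V_{n+1}\Psi(G_{n+1}X^i_n)+\alpha V^{\mathsf A}_{n+1}\mathsf A^i(\mathbf X_n)\Big).\tag{2}$$
All weights are independent. The entries of $G_n$ are $\mathcal N(0,1)$, and those of $V_n$ and $V_n^{\mathsf A}$ are $\mathcal N(0,1/m)$.

The maps $\mathsf A^i$ are smooth, and they are bounded and Lipschitz uniformly in $d$. Softmax attention with fixed query and key matrices of bounded operator norm is an example. The case $\mathsf A=0$ is a stack of expert blocks. The dimension $d$ may depend on $L$ unless we say that it is fixed.

### 3.3 The Perturbed Copy

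Let $\mathbf X'$ follow (2) from an input at distance $\varepsilon=\|\mathbf X_0-\mathbf X_0'\|$. In this copy, each Gaussian matrix $W$ is replaced by $W'=\cos\eta\,W+\sin\eta\,\widetilde W$, where $\widetilde W$ is an independent copy of $W$ and $\eta\in[0,1]$. Thus $\varepsilon$ is the input error and $\eta$ is the relative weight error. Either may be zero.

Assumption 1 is in force from now on, except in Proposition 1(a).

## 4. Continuous Time Limit

**Theorem 1 (Diffusion limit with hard routing).** *Fix $d\ge3$ and $\mathsf A$. Suppose that no two input tokens are equal or opposite. Then $\mathbf X\xrightarrow{d}\mathbf Y$, where $\mathbf Y$ is the solution, unique in law, of*
$$dY^i=-\tfrac12\Sigma_{ii}Y^i\,dt+m^{-1/2}P^\perp_{Y^i}\,dB^i,\qquad d\langle B^i,B^j\rangle=\Sigma_{ij}\,\mathrm{Id}\,dt,$$
*with $\mathbf Y_0=\mathbf X_0$ and $\Sigma_{ij}=\kappa(\angle(Y^i,Y^j))+\langle\mathsf A^i(\mathbf Y),\mathsf A^j(\mathbf Y)\rangle$.*

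The proof is in App. B. The effect of the discontinuities appears when two trajectories start together. For $\mathsf A=0$, the overlap $Z=\cos\theta$ of two trajectories solves
$$dZ=\Big(\kappa-Z-\frac{\kappa(1-Z^2)}m\Big)dt+\sqrt{\frac{2(1-Z^2)(1-\kappa Z)}m}\,dB,\qquad\kappa=\kappa(\arccos Z).\tag{3}$$
We allow $m=\infty$, in which case (3) is an ODE. The constant $Z\equiv1$ is a solution. Since $1-\kappa\sim c\sqrt{2(1-Z)}$, it need not be the only solution started from $1$.

**Lemma 2.** *Let $m\in\{2,3,\dots,\infty\}$.*

*(a) From $Z_0\in(-1,1)$, the solution of (3) is unique in law and never reaches $\pm1$.*

*(b) From $Z_0=1$, there is exactly one solution in law with $Z_t<1$ for all $t>0$. It is the limit of the solutions in (a) as $Z_0\uparrow1$. Its angle $\Theta=\arccos Z$ satisfies*
$$\mathbb E\big[2\sin(\Theta_t/2)\big]=c\,(1-1/m)\,t+o(t)\qquad(t\to0).$$

## 5. Splitting

### 5.1 Notion of Splitting

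**Definition 1.** Let $\varepsilon,\eta\to0$ as $L\to\infty$. The two copies **agree** if $\|\mathbf X_{\lfloor tL\rfloor}-\mathbf X'_{\lfloor tL\rfloor}\|\to0$ in probability for every $t>0$. They **split** if, for every $t>0$,
$$\lim_{h\downarrow0}\ \limsup_{L\to\infty}\ \mathbb P\big(\|\mathbf X_{\lfloor tL\rfloor}-\mathbf X'_{\lfloor tL\rfloor}\|\le h\big)=0.$$

### 5.2 On the Relation Between Depth and Precision

**Theorem 2 (Phase transition).** *Let $d\ge3$ and $\varepsilon,\eta\to0$. For arbitrary input tokens:*

- *if $L(\varepsilon+\eta)\to0$, the copies agree, and for every $t$, with probability tending to one, they have the same patterns in the first $tL$ layers;*
- *if $L(\varepsilon+\eta)\to\infty$, the copies split.*

The proof is in App. C. To see the mechanism, consider two copies at distance $r$. A layer flips with probability about $pr$, so a first flip occurs once $r\gtrsim1/L$. Each flip then adds an independent kick of size $L^{-1/2}$. The squared distance grows at a rate proportional to $r$, whereas for Lipschitz blocks the rate is at most of order $r^2$. This cascade reaches order one in a depth that does not depend on the initial distance.

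Without attention, the whole transition can be computed.

**Theorem 3 (Critical window).** *Let $\mathsf A=0$ and $N=1$, and let $\theta_n=\angle(X_n,X_n')$. Suppose that $d-1\to m\in\{2,3,\dots,\infty\}$, that $\varepsilon,\eta\to0$, and that $L\varepsilon\to a$ and $L\eta\to b$ in $[0,\infty]$. Then*
$$\theta\xrightarrow{d}\big(\Theta_{(t-\tau)_+}\big)_{t\ge0},$$
*where $\tau\in[0,\infty]$ is independent of $\Theta$. If $a+b=\infty$, then $\tau=0$. Otherwise*
$$\mathbb P(\tau>t)=\mathbb E\exp\Big(-p\int_0^t\sqrt{y_u+b^2}\,du\Big),\tag{4}$$
*where $y_0=a^2$ and, with $v(y)=s^2(y+b^2)+b^2$,*
$$dy=\Big(v(y)-y+\frac{2y}m\Big)dt+2\sqrt{\frac{y\,(v(y)+y)}m}\,dB.\tag{5}$$

The perturbation therefore determines when the trajectories separate. It has no influence on the law of their angle afterwards. Both the jumps and the condition $d\ge3$ are needed.

**Proposition 1.** *The copies agree whenever $\varepsilon,\eta\to0$ in each of the following cases.*

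*(a) The block has no jumps, in the sense that item 1 of Assumption 1 holds with $F=\emptyset$.*

*(b) Assumption 1 holds, $d=2$ and $\mathsf A=0$.*

Case (a) includes ReLU routing (Wang et al., 2025). It also includes the Lipschitz gates $(\ell_e-\ell_{(k+1)})_+$, where $\ell_{(k+1)}$ is the $(k+1)$-th largest logit. These gates activate exactly $k$ experts, so stability is compatible with exact sparsity.

### 5.3 The Limit Is a Kernel

In this subsection, $\mathsf A=0$, and $d\ge3$ and $t>0$ are fixed. Let $T_L$ be the map computed by the first $\lfloor tL\rfloor$ layers.

A *probe* at $x$ consists of input laws $\mu_L\to\delta_x$ and weight errors $\eta_L\to0$. We require either that $L\eta_L\to\infty$, or that $\sup_{x'}\mu_L(B(x',A/L))\to0$ for every $A>0$. Let $K_L$ be the law of the perturbed output on an input drawn from $\mu_L$, conditionally on the original weights.

**Theorem 4.** *The random measure $K_L$ converges in distribution to an almost surely non-atomic random probability measure on $\mathbb S^{d-1}$. If $K_L$ and $K_L'$ come from two probes at $x$ of the same network, then their distance tends to zero in probability, in any metric for weak convergence.*

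**Corollary 1 (No regular approximation).** *If $\Lambda_L\to\infty$ and $\Lambda_L/L\to0$, then*
$$\mathbb E\inf_{\operatorname{Lip}(h)\le\Lambda_L}\int_{\mathbb S^{d-1}}\|T_L-h\|^2\ \longrightarrow\ 1-\mathbb E\cos\Theta_t>0,$$
*where the integral is with respect to the uniform probability measure.*

**Corollary 2 (No useful direction).** *Let $\mathcal E(x)=-\langle o,T_L(x)\rangle$, where the target $o$ is uniform on the sphere and independent of the weights. Let $u_L$ be any unit vector depending on the weights and on $o$, such as the direction of $-\nabla\mathcal E(x)$. Fix $\sigma>0$, let $\zeta$ be an independent standard Gaussian vector, and set $x'=\nu(x+\varepsilon(u_L+\sigma\zeta))$. If $1/L\ll\varepsilon\ll1$, then*
$$\mathcal E(x')-\mathcal E(x)\xrightarrow{d}2\sin(\Theta_t/2)\,o_1,$$
*with $o_1$ independent of $\Theta_t$. In particular, $\mathbb P(\mathcal E(x')<\mathcal E(x))\to1/2$.*

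These three statements are proved in App. D.

## 6. Explicit Cases

**Input perturbations.** For $b=0$, equation (5) gives
$$\sqrt{y_t}=a\exp\Big(\lambda t+\sqrt{(1+s^2)/m}\;B_t\Big),\qquad\lambda=\tfrac12\big((1-2/m)s^2-1\big).$$
Here $\lambda$ is the growth rate of a perturbation before the first flip. At infinite width and for $\lambda\ne0$, formula (4) becomes
$$\mathbb P(\tau>t)=\exp\big(-pa\,(e^{\lambda t}-1)/\lambda\big).$$

**Equal gates.** When $\pi_e^S=1/k$, a flip has mean squared size $2/k$, so $c=p/k$. With two experts and top-1 routing, $p=c=1/\pi$.

**Binary activations.** Here $s=0$ and $\lambda=-1/2$. Input perturbations decay exponentially in $t$ until the first flip. Nevertheless, every vanishing perturbation much larger than $1/L$ splits the copies.

## Conclusion

Under diffusion scaling, the discontinuities of hard routing do not average out. An MoE Transformer of depth $L$ is reproducible at initialization if its inputs and weights are accurate to $o(1/L)$, and it is not reproducible at any accuracy much coarser than $1/L$. Without attention, its infinite-depth limit is a random kernel. Continuous sparse gates remove the phenomenon.

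Our results concern Gaussian initialization and the scale $1/\sqrt L$. They make no claim about trained networks. With attention, we locate the transition but do not identify the law after splitting.

---

## A. Blocks with Jumps

*Proof of Lemma 1.* Write $g=(\ell,u)$ for the logits and the expert preactivations, and $g'=\cos\theta\,g+\sin\theta\,\tilde g$ with $\tilde g$ independent of $g$. Choose $z$ so that $\kappa(0)=1$.

Given the logits, $\|\Psi\|^2$ and $\Delta^2$ are averages of $w$ i.i.d. terms. Their conditional means therefore do not depend on $w$. By Jensen's inequality, their higher moments are bounded by those for $w=1$.

**Flips.** A pair of experts $\{e,e'\}$ is ordered differently by $\ell$ and $\ell'$ with probability $\theta/\pi$. For small $\theta$, this event requires $|\ell_e-\ell_{e'}|\le\tan\theta\,|\tilde\ell_e-\tilde\ell_{e'}|$. The differences for two distinct pairs have a bounded joint density, so both pairs change order with probability $O(\theta^2)$.

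The change of order of $\{e,e'\}$ is independent of the projections of $\ell,\ell'$ onto the hyperplane $\{\ell_e=\ell_{e'}\}$. Conditionally on it, $(\ell,\ell')$ converges in law as $\theta\to0$ to $(\ell^*,\ell^*)$, where $\ell^*$ is a standard Gaussian on that hyperplane. The common value $\ell^*_e=\ell^*_{e'}$ is $\mathcal N(0,1/2)$. In the limit, the selected set changes exactly when $k-1$ other logits exceed this value. Summing over pairs gives the formula for $p$.

The gates are bounded and continuous, so the same argument shows that $\mathbb E[\Delta^2\mid F]$ converges. Its limit is positive because the gates are positive. This defines $c>0$.

**Moments.** The variable $H$ is bounded by a function of $(u,u')$ that has all moments and is independent of $F$. This gives the first two bounds of item 1. On $F^c$, both inputs use the same Lipschitz gates. For $w=1$, it follows that $\Delta/\theta$ is bounded by a polynomial in $\|g\|$ and $\|\tilde g\|$, which gives the third bound.

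Almost surely, $F^c$ holds for small $\theta$ and $\Psi$ is differentiable at $g$. Dominated convergence then gives the last limit in item 2, with $s^2=\mathbb E\|D\Psi(g)\tilde g\|^2$.

**Size of a jump.** On $F$, choose $e\in S(\ell)\setminus S(\ell')$ as a function of the logits. Then $\Delta\ge\pi^S_e(\ell)\|\varphi(u_e)\|/(z\sqrt w)$. The logits are tight given $F$, so the gate is bounded below in probability. If an average of nonnegative terms is at most $\gamma$, at least half of the terms are at most $2\gamma$. Hence
$$\mathbb P\big(\|\varphi(u_e)\|^2/w\le\gamma\big)\le2\,\mathbb P\big(\varphi(u_{e,1})^2\le2\gamma\big)\to0\qquad(\gamma\to0).$$
This proves item 3.

For the sign block, $w\Delta^2/4$ is binomial with parameters $w$ and $\theta/\pi$, and $F=\{\Delta>0\}$. All three items follow. ∎

## B. Continuous Time Limit

### B.1 Background on Diffusion Approximation

We use two classical facts.

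**(DA)** (Stroock & Varadhan, 1979, §11.2; Ethier & Kurtz, 1986, §7.4.) Consider Markov chains in a closed subset of a fixed Euclidean space, with convergent initial points. Suppose that $L$ times the first and second moments of an increment converge locally uniformly to continuous coefficients. Suppose also that $L$ times its third absolute moment tends to zero locally uniformly. If the set is compact, the interpolated chains are tight, and every limit point solves the martingale problem with these coefficients. Whether or not the set is compact, the chains converge if this problem has a unique, non-exploding solution.

**(SR)** (Stroock & Varadhan, 1979, Thm. 5.2.3.) A $C^2$ field of positive semidefinite matrices has a locally Lipschitz square root.

### B.2 One Layer

Condition on the current states $\mathbf X,\mathbf X'$. Set
$$r_i=\|X^i-X'^i\|,\qquad Z_i=\langle X^i,X'^i\rangle,\qquad\varrho^2=\eta^2+\sum_ir_i^2.$$
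A subscript $+$ denotes the value after one layer. Define
$$\xi_i=\big(\Psi(GX^i),\mathsf A^i(\mathbf X)\big),\qquad\xi_i'=\big(\Psi(G'X'^i),\mathsf A^i(\mathbf X')\big),$$
$$\psi_i=(\xi_i,0),\qquad\psi_i'=(\cos\eta\,\xi_i',\ \sin\eta\,\xi'_i).$$
With $\mathbf V=(V,V^{\mathsf A},\widetilde V,\widetilde V^{\mathsf A})$, the new states are $\nu(X^i+\alpha\mathbf V\psi_i)$ and $\nu(X'^i+\alpha\mathbf V\psi_i')$. The matrix $\mathbf V$ has i.i.d. $\mathcal N(0,1/m)$ entries and is independent of $(G,G')$. We write $\hat{\mathbb E}$ and $|\cdot|_q$ for the expectation and the $L^q$ norm over $\mathbf V$ alone.

The vectors $GX^i$ and $G'X'^i$ have correlation $\cos\tilde\theta_i=Z_i\cos\eta$. The angle $\tilde\theta_i$ is comparable to $(r_i^2+\eta^2)^{1/2}$, and the ratio of the two tends to one as $\varrho\to0$. Let $\Delta_i,H_i,F_i$ be the objects of Section 3.1 for this pair of vectors. Put $H=\max_iH_i$ and $F=\bigcup_iF_i$. Finally, let
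$$D_i=\|\psi_i-\psi_i'\|,\qquad I_i=\langle\psi_i,\psi_i'\rangle,\qquad Q_i=\tfrac12(\|\psi_i\|^2+\|\psi_i'\|^2),\qquad\omega_i=r_i+D_i.$$
We have
$$D_i^2=\cos\eta\,\|\xi_i-\xi_i'\|^2+2(1-\cos\eta)Q_i,\tag{6}$$
so $\Delta_i/2\le D_i\le\Delta_i+C\varrho H_i$. For all $j\ge0$ and $q\ge1$, Assumption 1 and Hölder's inequality give
$$\mathbb E[H_i^j\omega_i^q]\le C\varrho,\qquad\mathbb E[H^j\omega_i^q;F^c]\le C\varrho^q.\tag{7}$$

**Lemma 3 (Expansion).** *Fix a token and omit its index, including from $H_i$. We can write $r_+^2-r^2=\alpha M+R$, where $\hat{\mathbb E}M=0$ and*
$$\hat{\mathbb E}M^2=\frac2m\,r^2(1+Z)(D^2+Ir^2),$$
$$\Big|\hat{\mathbb E}R-\alpha^2\Big(D^2-Qr^2+\frac{Ir^2(1+Z)}m\Big)\Big|\le CH^C(\alpha^3\omega^2+\alpha^{40}).$$
*For each $q\ge1$, we also have $|M|_q\le CH^Cr\omega$ and $|R|_q\le CH^C(\alpha^2\omega^2+\alpha^{40})$.*

*Proof.* Write $x,x'$ for the two states. Let $A=\mathbf V\psi$, $A'=\mathbf V\psi'$, $\Gamma=1+\|A\|+\|A'\|$ and $\hat\omega=r+\|A-A'\|$. Since $d/m\le2$, we have $|\Gamma|_q\le CH$ and $|\hat\omega|_q\le C\omega$.

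Consider $J(u)=\nu(x+uA)-\nu(x'+uA')$ for $u\in[0,\alpha]$. Outside the ball of radius $1/2$, the derivatives of $\nu$ of order at most three are bounded and Lipschitz, with dimension-free constants. On the event $\alpha\Gamma\le1/2$, it follows that $\|J^{(j)}(u)\|\le C\Gamma^j\hat\omega$ for $j\le3$. Taylor's formula for $\|J\|^2$ gives
$$r_+^2-r^2=\alpha M+\alpha^2M_2+O(\alpha^3\Gamma^3\hat\omega^2),\qquad|M|\le C\Gamma r\hat\omega,\qquad|M_2|\le C\Gamma^2\hat\omega^2.$$
The coefficients $M$ and $M_2$ are computed at $u=0$, so their bounds hold everywhere. Off the event, the error of the expansion is at most $C\Gamma^4\le C\Gamma^4(2\alpha\Gamma)^{40}$. This proves all the error bounds.

It remains to compute the coefficients. As in Fedorov et al. (2026), we expand
$$\nu(x+uA)=x+uP_x^\perp A+u^2\Big(\tfrac32\langle x,A\rangle^2x-\tfrac12\|A\|^2x-\langle x,A\rangle A\Big)+O(u^3).\tag{8}$$
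The coefficient of $u^2$ has mean $-\|\psi\|^2x/2$. Since $\operatorname{tr}(P_x^\perp P_{x'}^\perp)=m-1+Z^2$ and $r^2=2-2Z$,
$$\hat{\mathbb E}M_2=2ZQ-2I\big(1-(1-Z^2)/m\big).$$
Next, $M=-2\langle P_x^\perp x',A\rangle-2\langle P_{x'}^\perp x,A'\rangle$ and $\langle P_x^\perp x',P^\perp_{x'}x\rangle=-Z(1-Z^2)$. Therefore
$$\hat{\mathbb E}M^2=8(1-Z^2)(Q-ZI)/m.$$
Substituting $D^2=2Q-2I$ and $1-Z^2=r^2(1+Z)/2$ gives the stated formulas. ∎

### B.3 Proof of Theorem 1

**Step 1. [Limit points]** By (8), the increment of $X^i$ has mean $-\alpha^2\Sigma_{ii}X^i/2+O(\alpha^3)$. The second moments are $\alpha^2\Sigma_{ij}P^\perp_{X^i}P^\perp_{X^j}/m+O(\alpha^3)$, and the third absolute moments are $O(\alpha^3)$. These coefficients are continuous. By (DA), the chains are tight, and every limit point solves the stated equation.

**Step 2. [No collisions]** In any solution, fix $i\ne j$. Put $q=\|Y^i-Y^j\|^2$, $Z=1-q/2$, $\bar Q=(\Sigma_{ii}+\Sigma_{jj})/2$ and $e=2\bar Q-2\Sigma_{ij}\ge0$. By the computation in Lemma 3, the drift and the variance rate of $q$ are
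$$e-\bar Qq+\frac{\Sigma_{ij}\,q(1+Z)}m\qquad\text{and}\qquad\frac2m\,q(1+Z)(e+\Sigma_{ij}q).\tag{9}$$
By Itô's formula, the drift of $\log q$ is
$$\frac eq\Big(1-\frac{1+Z}m\Big)-\bar Q\ \ge\ -C,$$
where we used $m\ge2$. Since $\log q\le\log4$, optional stopping shows that $\log q$ reaches $-j$ before a fixed time with probability $O(1/j)$. Thus $q$ never vanishes. Replacing $Y^j$ by $-Y^j$ and $\Sigma_{ij}$ by $-\Sigma_{ij}$ shows that the two tokens never become opposite.

**Step 3. [Uniqueness]** The coefficients are smooth away from configurations with equal or opposite tokens. By (SR), the solution is unique in law until it leaves any compact set of such smooth configurations. By Step 2, it is unique for all time. ∎

### B.4 Proof of Lemma 2

For (a), existence follows from continuity of the coefficients. Steps 2 and 3 apply to (3), with $\bar Q=1$ and $\Sigma_{ij}=\kappa$, including when $m=\infty$.

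For (b), consider a solution from $Z_0=1$ that *leaves immediately*, meaning that $\inf\{t:Z_t<1\}=0$ almost surely. Such a solution is constructed in Step 1 of App. C.4, without using (b).

Let $t_\delta$ be the first time at which the angle equals $\delta$. Then $t_\delta\to0$ almost surely as $\delta\to0$. Given $t_\delta<\infty$, the shifted path has the unique law started from angle $\delta$. Hence it never returns to $1$, and $Z_t<1$ for all $t>0$. The shifted paths converge almost surely to the original path. Its law is therefore the limit of the laws in (a), and in particular it is unique.

Finally, (9) shows that $r=2\sin(\Theta/2)$ has bounded variance rate and drift
$$\frac{1-\kappa}{r}\Big(1-\frac{1+Z}{2m}\Big)+O(r).$$
This drift is bounded and tends to $c(1-1/m)$ as $r\to0$. Integrating on $[t_0,t]$ and letting $t_0\downarrow0$ gives the last claim. ∎

## C. Splitting

**Outline of the analysis.** After a flip, the copies might return to distance $1/L$, where flips are rare. We rule this out with a Lyapunov function made of two parts. One part measures progress above the scale $\alpha$. The other measures the waiting time for the next flip below that scale.

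### C.1 Anti-Concentration

**Lemma 4.** *If $m\ge2$ and $0<\varrho\le1$, then*
$$\Big|\frac1{\varrho_+}\Big|_{3/2}\le\frac{C(1+\alpha H)^2}{\varrho+\alpha\max_iD_i}.$$

*Proof.* Let $q=7/4$ and $\zeta\sim\mathcal N(0,\mathrm{Id}_m/m)$. We first show that
$$\mathbb E\|\mu+\sigma\zeta\|^{-q}\le C(\|\mu\|+\sigma)^{-q}.\tag{10}$$
Centered balls have the largest Gaussian measure, so the left side is at most $\sigma^{-q}\mathbb E\|\zeta\|^{-q}$. Now $\|\zeta\|^2$ is an average, over pairs of coordinates, of $\chi_2^2/2$ variables. Jensen's inequality thus bounds $\mathbb E\|\zeta\|^{-q}$ uniformly in $m$.

Next, project onto a plane containing $\mu$. Whatever its variance, the projected Gaussian has density at most $C\|\mu\|^{-2}$ on the disc of radius $\|\mu\|/2$ around the origin. Since $q<2$, the left side of (10) is also at most $C\|\mu\|^{-q}$. This proves (10).

Fix a token, and let $u=x+\alpha\mathbf V\psi$ and $u'=x'+\alpha\mathbf V\psi'$. Put $\bar x=(x+x')/2$, and write $x'-x=r\mathbf e$ with $\mathbf e$ a unit vector orthogonal to $\bar x$. Decompose $(\psi+\psi')/2=\beta(\psi'-\psi)+\chi$ with $\chi\perp\psi'-\psi$. Then
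$$u\wedge u'=\mathbf z\wedge\mathbf w,\qquad\mathbf w=r\mathbf e+\alpha\mathbf V(\psi'-\psi),\qquad\mathbf z=\bar x-\beta r\mathbf e+\alpha\mathbf V\chi.$$
The Gaussian vectors $\mathbf z$ and $\mathbf w$ are independent. Apply (10) in $\mathbf z^\perp$, conditionally on $\mathbf z$:
$$\hat{\mathbb E}\big[\|\mathbf z\wedge\mathbf w\|^{-q}\mid\mathbf z\big]\le C\big(r\|\mathbf z\wedge\mathbf e\|+\alpha D\|\mathbf z\|\big)^{-q}\le C(r+\alpha D)^{-q}\|P_{\mathbf e}^\perp\mathbf z\|^{-q}.$$
The vector $P_{\mathbf e}^\perp\mathbf z$ is an isotropic Gaussian in $\mathbf e^\perp$ with mean $\bar x$, and $\|\bar x\|\ge1/2$. A second use of (10) gives $\hat{\mathbb E}\|u\wedge u'\|^{-q}\le C(r+\alpha D)^{-q}$.

A chord is at least the sine of its angle, so $r_+\ge\|u\wedge u'\|/(\|u\|\|u'\|)$. Hölder's inequality yields $|1/r_+|_{3/2}\le C(1+\alpha H)^2/(r+\alpha D)$. Finally, $\varrho_+\ge\max(\eta,r_{1,+},\dots,r_{N,+})$. The best of the resulting $N+1$ bounds proves the lemma. ∎

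### C.2 Escape from the Diagonal

Let $U=\varrho_+^2-\varrho^2$ and $e=\sum_i\mathbb ED_i^2$. Suppose that $m\ge2$, so that $(1+Z_i)/m\le1$. By Lemma 3 and the Minkowski and Cauchy–Schwarz inequalities,
$$\mathbb E\Big(\sum_iM_i\Big)^2\le2\Big(\sum_ir_i\sqrt{\mathbb ED_i^2+C\varrho^2}\Big)^2\le2\varrho^2(e+C\varrho^2).$$
By (7), the full $L^q$ norms of $M_i$ and $R_i$ are at most $C\varrho^{1+1/q}$ and $C(\alpha^2\varrho^{1/q}+\alpha^{40})$. Up to additive errors $O(\alpha^{40})$, we obtain
$$\begin{aligned}
\mathbb EU&\ge\alpha^2(e-C\varrho^2-C\alpha\varrho),\\
\mathbb EU^2&\le2\alpha^2\varrho^2(e+C\varrho^2)+C\alpha^3\varrho(\varrho+\alpha),\\
\mathbb E|U|^3&\le C\alpha^3\varrho(\varrho+\alpha)^3.
\end{aligned}\tag{11}$$
When $\varrho\ge\alpha^2$, the additive errors are absorbed by the displayed terms. The second bound in (7) also gives
$$\mathbb E\big[|\hat{\mathbb E}U|;F^c\big]\le C(\alpha^2\varrho^2+\alpha^{40}),\qquad\mathbb E\big[H^2|U|_6^2;F^c\big]\le C(\alpha^2\varrho^4+\alpha^{80}).\tag{12}$$
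These two bounds hold for every $m\ge1$.

**Lemma 5 (Escape).** *Let $m\ge2$. There is $\delta_0>0$ such that, if $L\varrho_0\to\infty$, then for all $\delta\le\delta_0$ and $t>0$,*
$$\limsup_{L\to\infty}\ \mathbb P\Big(\max_{n\le tL}\varrho_n<\delta\Big)\le C\delta\,(1+1/t).$$

*Proof.* Consider states with $\alpha^2\le\varrho\le\delta_0$. If $\delta_0$ is small, Assumption 1 gives $e\ge c\varrho$ and $c_1\varrho\le\mathbb P(F)\le C\varrho$ for some $c_1>0$. Define
$$f=\sqrt{\varrho^2+A^2\alpha^2},\qquad W=\alpha^2/\varrho,$$
where $A\ge1$ is a constant to be chosen.

**Step 1. [Drift of $f$]** For $x\ge-1$, we have $\sqrt{1+x}\ge1+x/2-x^2/8-|x|^3$. Take $x=U/f^2$ and use (11), together with $\varrho+\alpha\le2f$ and $\alpha/f\le1/A$. This gives
$$\mathbb E[f_+-f]\ge\frac{\alpha^2}f\Big(\frac e2-\frac e4-C\varrho\,(\varrho+\alpha+1/A)\Big),$$
with $C$ independent of $A$. For $A$ large, $\delta_0$ small and $L$ large, it follows that
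$$\mathbb E[f_+-f]\ge\frac c8\,\alpha^2\,\frac\varrho f.\tag{13}$$

**Step 2. [Drift of $W$]** For $x>-1$,
$$(1+x)^{-1/2}\le1-x/2+4x^2\big(1+(1+x)^{-1/2}\big).$$
This follows from Taylor's formula when $x\ge-1/2$, and from $4x^2\ge1$ otherwise. Take $x=U/\varrho^2$. Hölder's inequality and Lemma 4 give
$$\hat{\mathbb E}[\varrho/\varrho_+]\le1+\frac{|\hat{\mathbb E}U|}{2\varrho^2}+\frac{CH^2|U|_6^2}{\varrho^4}.$$
By (12), we conclude that $\mathbb E[\varrho/\varrho_+;F^c]\le\mathbb P(F^c)+C\alpha^2$.

On $F$, we use Lemma 4 directly. The event $\alpha H>1$ contributes $O(\alpha^{40})$, so
$$\mathbb E[\varrho/\varrho_+;F]\le C\,\mathbb E\Big[\frac{\varrho}{\varrho+\alpha\max_i\Delta_i};F\Big]+C\alpha^{40}.$$
The right side is always at most $C\varrho$. If $\varrho\le\gamma^2\alpha$, it is at most
$$C\gamma\,\mathbb P(F)+C\sum_i\mathbb P(F_i,\ \Delta_i\le\gamma)+C\alpha^{40}.$$
By item 3 of Assumption 1, this is at most $\mathbb P(F)/2$ for a small fixed $\gamma\in(0,1)$ and all large $L$.

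We multiply these estimates by $W$. There is then a constant $w_0\in(0,1]$ such that, when $W\le w_0$,
$$\mathbb E[W_+-W]\le\begin{cases}-c_1\alpha^2/4&\text{if }\varrho\le\gamma^2\alpha,\\ C\alpha^2&\text{otherwise.}\end{cases}\tag{14}$$

**Step 3. [Optional stopping]** If $\varrho>\gamma^2\alpha$, then $\varrho/f\ge\gamma^2/(A+1)$. By (13) and (14), we can therefore choose constants $\beta,c_0>0$ such that
$$\mathbb E\big[(f_+-\beta W_+)-(f-\beta W)\big]\ge c_0\alpha^2\qquad\text{whenever }W\le w_0\text{ and }\varrho\le\delta_0.$$
We may assume that $\varrho_0<\delta$. Let $n_*$ be the first $n$ at which $\varrho_n\ge\delta$, or $W_n>w_0$, or $n=\lfloor tL\rfloor$. Optional stopping gives
$$c_0\alpha^2\,\mathbb En_*+\beta\,\mathbb EW_{n_*}\le\mathbb Ef_{n_*}+\beta W_0.$$
Here $W_0=1/(L\varrho_0)\to0$. Since $\|\nu(x+u)-x\|\le2\|u\|$ for unit $x$, each increment of $\varrho$ has fourth moment $O(\alpha^4)$. Therefore
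$$\mathbb E\max_{n<tL}|\varrho_{n+1}-\varrho_n|\le C(tL\alpha^4)^{1/4}\to0,\tag{15}$$
and so $\mathbb Ef_{n_*}\le\delta+o(1)$.

If $\varrho$ stays below $\delta$, then $n_*=\lfloor tL\rfloor$ or $W_{n_*}>w_0$. By Markov's inequality, these events have probabilities at most $\delta/(c_0t)+o(1)$ and $\delta/(\beta w_0)+o(1)$. ∎

### C.3 Proof of the Phase Transition (Theorem 2)

**Below the threshold.** Let $\Omega_n$ be the event that no flip occurs in the first $n$ layers. Iterating the first bound in (12) gives
$$\mathbb E[\varrho_n^2;\Omega_n]\le C_t(\varrho_0^2+\alpha^{38})\qquad(n\le tL).\tag{16}$$
A layer flips with conditional probability at most $C\varrho_n$. Summing over layers, $\mathbb P(\Omega_{\lfloor tL\rfloor}^c)\le C_tL(\varrho_0+\alpha^{19})\to0$. Together with (16), this proves the first claim.

**Above the threshold.** Fix $h\in(0,1)$ and let $\Lambda=\log(\varrho^2+h^2)$. At every state, Taylor's formula and (11) give
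$$\mathbb E[\Lambda_+-\Lambda]\ge\alpha^2\Big(\frac{e-C\varrho^2}{\varrho^2+h^2}-\frac{\varrho^2(e+C\varrho^2)}{(\varrho^2+h^2)^2}\Big)-C_h\alpha^3\ge-C\alpha^2-C_h\alpha^3,$$
with $C$ independent of $h$.

The quantity $\log(4N+2)-\Lambda$ is nonnegative, and it is at least $2\log(1/h)$ when $\varrho\le2h$. Start from the first layer at which $\varrho\ge\delta$, and apply Markov's inequality at layer $\lfloor tL\rfloor$. With Lemma 5, we obtain
$$\limsup_{L\to\infty}\ \mathbb P\big(\varrho_{\lfloor tL\rfloor}\le2h\big)\le C\delta(1+1/t)+\frac{C(1+t+\log(1/\delta))}{\log(1/h)}.$$
Let $h\to0$ and then $\delta\to0$. Since $\eta\to0$, the copies split. ∎

### C.4 Proof of Theorem 3

By rotation invariance, $\theta_n$ is a Markov chain. In Lemma 3, we have $\mathbb EQ=1$ and $\mathbb EI=\cos\eta\,\kappa(\tilde\theta)$, which converges uniformly to $\kappa(\theta)$. By (DA), the overlaps are tight and every limit point solves (3). This holds for any convergent sequence of initial angles, and also for $m=1$.

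**Step 1. [The case $a+b=\infty$]** By Lemma 5 and the portmanteau theorem, a limit point stays at $Z=1$ throughout $[0,t]$ with probability at most $C\delta(1+1/t)$. Since $\delta$ and $t$ are arbitrary, it leaves immediately. This provides the solution required in App. B.4, and the uniqueness proved there gives $\theta\xrightarrow{d}\Theta$. The conclusion holds along every sequence of initial states with $\varrho_0\to0$ and $L\varrho_0\to\infty$.

**Step 2. [Before the first flip]** Let $a,b<\infty$, and let $n_F$ be the first layer with a flip. Consider the auxiliary chain whose transitions are conditioned on $F^c$. Where $\mathbb P(F^c)=0$, define its transitions arbitrarily. Write $\bar y_n$ for its value of $L^2r_n^2$. By the Markov property,
$$\mathbb P(n_F>n)=\mathbb E\prod_{j<n}\big(1-\mathbb P_{\bar y_j}(F)\big).\tag{17}$$

For $y=L^2r^2$ in a bounded set, we have $\varrho=O(1/L)$. Assumption 1 and (6) give, uniformly on such sets,
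$$L\,\mathbb P_y(F)\to p\sqrt{y+b^2},\qquad L^2\,\mathbb E[D^2\mid F^c]\to v(y),\qquad\mathbb E[Q\mid F^c]\to1,\qquad\mathbb E[I\mid F^c]\to1.$$
By Lemma 3 and (7), $L$ times the first two moments of an increment of $\bar y$ converge to $v-y+2y/m$ and $4y(v+y)/m$. Also, $L$ times its third absolute moment is $O(\alpha)$.

Equation (5) has an affine drift and a locally $\tfrac12$-Hölder diffusion coefficient of linear growth. Its solution is unique by the Yamada–Watanabe criterion, and it does not explode. Hence $\bar y\xrightarrow{d}y$ by (DA). By (17), $n_F/L$ converges in distribution on $[0,\infty]$ to the law (4).

The law of the chain killed at $n_F$ is dominated by that of the auxiliary chain. Thus $\max_{n<n_F\wedge tL}L\varrho_n$ is tight. In particular, the angle tends to zero uniformly before the first flip.

**Step 3. [After the first flip]** Given a flip from a state with $\varrho=O(1/L)$, Assumption 1 shows that $H$ and $1/\Delta$ are tight, uniformly in that state. By Lemma 4, $\alpha/\varrho_+$ is tight as well. Since $L\alpha\to\infty$, we have $L\varrho_{n_F}\to\infty$ in probability on $\{n_F\le tL\}$. By (15), $\varrho_{n_F}\to0$ in probability on this event.

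By the strong Markov property and Step 1, the conditional law of the path after $n_F$, given the past, converges in probability to the law of $\Theta$. This gives the independence of $\Theta$ and $\tau$. Joining the two parts of the path proves the theorem. ∎

### C.5 Proof of Proposition 1

In case (a), there are no flips, and (16) gives the result.

In case (b), it suffices to treat one token. By App. C.4, every limit point solves (3) with $m=1$ and $Z_0=1$. Let $q=2-2Z$ and $e=2(1-\kappa)\le C\sqrt q$. By (9), $q$ has drift $e+O(q)$ and variance rate $4qe+O(q^2)$. The drift of $f_\delta=\sqrt{q+\delta^2}$ is therefore
$$\frac{e\,\delta^2}{2f_\delta^3}+O(f_\delta).$$
The first term is bounded uniformly in $\delta$. It tends to zero pointwise as $\delta\to0$, including at $q=0$, where $e=0$. Dominated convergence gives $\mathbb E\sqrt{q_t}\le C\int_0^t\mathbb E\sqrt{q_u}\,du$. By Grönwall's lemma, $q\equiv0$. ∎

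## D. The Limiting Kernel

*Proof of Theorem 4.* For probability measures on the sphere, set
$$\operatorname{dist}(K,K')^2=\iint e^{\langle u,u'\rangle}\,(K-K')(du)\,(K-K')(du').$$
This quantity is weakly continuous. Expanding the exponential shows that it vanishes only when all moments of $K$ and $K'$ coincide. By compactness, $\operatorname{dist}$ metrizes weak convergence, and it suffices to work with this metric.

**Step 1. [Independence of the probe]** Draw two perturbed copies independently, from the same probe or from two different probes. Their weights have correlation $\cos\eta\cos\eta'$, so they form a pair as in Section 3.3. By the definition of a probe, this pair satisfies $\varrho_0\to0$ and $L\varrho_0\to\infty$ in probability. By Theorem 3, the angle between the two outputs converges in law to $\Theta_t$.

Each of the four terms in the expansion of $\mathbb E\operatorname{dist}(K_L,K_L')^2$ therefore tends, up to its sign, to $\mathbb Ee^{\cos\Theta_t}$. The terms cancel, so $\mathbb E\operatorname{dist}(K_L,K_L')^2\to0$.

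**Step 2. [Convergence]** Let $K_L^\delta$ be the image under $T_L$ of the uniform law on the cap of fixed radius $\delta$ around $x$. For continuous functions $\phi_1,\dots,\phi_N$,
$$\mathbb E\prod_i\int\phi_i\,dK_L^\delta=\mathbb E\prod_i\phi_i(T_L(x_i)),$$
where the $x_i$ are i.i.d. in the cap. The right side converges by Theorem 1. By the Stone–Weierstrass theorem, $K_L^\delta$ converges in distribution.

Now expand $\mathbb E\operatorname{dist}(K_L,K_L^\delta)^2$ as in Step 1. The terms involving $K_L^\delta$ have limiting initial angles in $(0,2\delta]$. By App. C.4 and Lemma 2, each tends to $\mathbb Ee^{\cos\Theta_t}$ as $L\to\infty$ and then $\delta\to0$. Hence
$$\lim_{\delta\to0}\ \limsup_{L\to\infty}\ \mathbb E\operatorname{dist}(K_L,K_L^\delta)^2=0.$$
The laws of $K_L$ thus have at most one limit point. They converge by compactness.

**Step 3. [No atoms]** Let $K$ be the limit. Under the measure $\mathbb E[K\otimes K]$, the angle between the two points has the law of $\Theta_t$, which is almost surely positive. Thus $K\otimes K$ almost surely gives no mass to the diagonal, and $K$ has no atoms. ∎

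*Proof of Corollary 1.* Choose $\delta$ with $1/L\ll\delta\ll1/\Lambda_L$. Let $x$ be uniform on the sphere, and let $x',x''$ be independent and uniform in the cap of radius $\delta$ around $x$. For fixed weights and any $\Lambda_L$-Lipschitz function $h$,
$$\tfrac12\,\mathbb E\|T_L(x')-T_L(x'')\|^2\le\mathbb E\|T_L(x')-h(x)\|^2\le\big(\|T_L-h\|_{L^2}+\Lambda_L\delta\big)^2.$$
Take the infimum over $h$ and average over the weights. By Theorem 3, the left side tends to $1-\mathbb E\cos\Theta_t$. This gives the lower bound.

For the upper bound, fix $\delta>0$ and let $h(x)$ be the average of $T_L$ over the cap. Its Lipschitz constant is bounded in terms of $\delta$ and $d$ alone, so it is eventually at most $\Lambda_L$. Moreover,
$$\mathbb E\|T_L(x)-h(x)\|^2=1-2\,\mathbb E\langle T_L(x),T_L(x')\rangle+\mathbb E\langle T_L(x'),T_L(x'')\rangle.$$
By Theorem 1 and Lemma 2, this tends to $1-\mathbb E\cos\Theta_t$ as $L\to\infty$ and then $\delta\to0$. ∎

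*Proof of Corollary 2.* For each fixed $u$ in the closed unit ball, the law of $\nu(x+\varepsilon(u+\sigma\zeta))$ is a probe at $x$. Let $K_L^u$ be its output law. For all weights, the total variation distance between $K_L^u$ and $K_L^{u'}$ is at most $\|u-u'\|/\sigma$. Applying Theorem 4 on a finite net of the ball gives
$$\sup_{\|u\|\le1}\operatorname{dist}(K_L^u,K_L^0)\to0\quad\text{in probability.}$$
We may therefore replace $u_L$ by $0$ without changing the limit law of $\mathcal E(x')-\mathcal E(x)$. After this replacement, $o$ is independent of $T_L(x)-T_L(x')$. The norm of this difference converges in law to $2\sin(\Theta_t/2)$ by Theorem 3. The limit is symmetric and has no atom at zero, which gives the probability $1/2$. ∎
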